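\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\Large\bf A Short Proof of the Characterization of Convex Flow Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a flow game with positive capacities, one arc per player, and no public arcs.
Xiao, Zhang, and Fang proved that the game is convex exactly when the network can route the full capacity of every simple source-to-sink path at the same time.
We give a short proof of their theorem, covering all five of its equivalent conditions.
As in the original, the condition on the topology assumes that each arc lies on such a path.
The hard direction becomes a single induction, based on the fact that a simple path cannot use two arcs with the same tail.
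\end{abstract}

\section{Introduction}

In a convex cooperative game, a player adds at least as much to a coalition as to any of its subcoalitions.
Such games are well suited to profit sharing: the core contains the Shapley value~\cite{Shap71}, and a population monotonic allocation scheme exists~\cite{Spru90}.

Kalai and Zemel~\cite{KZ82} introduced \emph{flow games}, in which the players own the arcs of a network and a coalition earns the value of the largest flow its arcs can carry.
These games always have a nonempty core, but they need not be convex, because two arcs may compete for capacity elsewhere in the network.
The interaction between two arcs was studied by Shapley~\cite{Shap59}.
Gale and Politof~\cite{GP81} and Granot and Veinott~\cite{GV85} developed it into a theory of substitutes and complements, and Zhou, Jiang, and Shen~\cite{ZJS26} recently gave related conditions for network interdiction.

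Xiao, Zhang, and Fang~\cite[Theorem~1]{XZF26} determined which flow games with positive capacities and one arc per player are convex.
They showed that convexity holds exactly when the value of each coalition is the sum of the capacities of the source-to-sink paths it contains, and they gave three further equivalent conditions.
One of these, for networks in which each arc lies on such a path, involves \emph{funnels}, a class of acyclic digraphs introduced by Millani, Molter, Niedermeier, and Sorge~\cite{MMNS20}.

The difficulty is to show that the conditions are necessary.
The proof in~\cite{XZF26}, the only earlier one we know, does this through five propositions.
It shows that every arc is essential, and then that the network is acyclic.
Its longest step determines how two paths can intersect, by splicing them and comparing the capacities of their subpaths.
It follows that no bottleneck arc lies on two paths, and an induction over the paths completes the argument.

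We obtain the coalition values directly, before knowing anything about the shape of the network.
A coalition with two source-to-sink paths contains two arcs with the same tail, and no path uses both.
By inclusion--exclusion, the sum of its path capacities is therefore determined by three smaller coalitions.
One convexity inequality then carries the formula from these coalitions to the given one.
This induction needs no acyclicity, no splicing or subpath capacities, and no preliminary deletion of arcs.
The funnel structure is read off afterwards.

Two arcs with the same tail are a standard example of substitutes in the theory mentioned above, so they are a natural place to test convexity, but we use no theorem of that theory.
Our contribution is the induction and the resulting order of the argument.
The routine implications and the cycle cancellation that gives acyclicity are essentially those of~\cite{XZF26}, and we prove them in full.
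The only result we quote is the flow decomposition theorem.

Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:characterization} proves the characterization, and Section~\ref{sec:conclusion} notes two by-products of the proof.

\section{Preliminaries}
\label{sec:preliminaries}

We keep the notation of~\cite{XZF26}, and abbreviate $S\setminus\{a\}$ to $S-a$.

\subsection{Cooperative Game Theory}

A \emph{cooperative game} $(N,\gamma)$ consists of a finite player set $N$ and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
Subsets of $N$ are \emph{coalitions}.
The game is \emph{convex} if, for each player $i$, the marginal contribution $\gamma(S\cup\{i\})-\gamma(S)$ is a non-decreasing function of $S\subseteq N-i$.
Let $a$ and $b$ be distinct members of a coalition $S$ in a convex game.
Comparing the contributions of $a$ to $S-a$ and to $S-a-b$ gives
\begin{equation}\label{eq:convex}
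\gamma(S)\ge\gamma(S-a)+\gamma(S-b)-\gamma(S-a-b).
\end{equation}

For nonempty $T\subseteq N$, the \emph{unanimity game} $\zeta_T$ takes the value $1$ on supersets of $T$ and $0$ elsewhere.
Here a player $i\notin S$ contributes $1$ to $S$ if $i\in T$ and $T-i\subseteq S$, and contributes $0$ otherwise.
Hence unanimity games are convex, and so are their non-negative linear combinations.
The coefficients of a game in the basis of unanimity games are its \emph{Harsanyi dividends}.

\subsection{Flow Games}

A \emph{network} $D=(V,E;c;s,t)$ is a finite digraph, possibly with parallel arcs, together with capacities $c:E\to\mathbb{R}_{>0}$ and distinct vertices $s$ and $t$.
A \emph{flow} is a vector $f\in\mathbb{R}^E$ with $0\le f\le c$ and with zero net outflow at each vertex outside $\{s,t\}$.
Its \emph{value} is the net outflow at $s$.
In the \emph{flow game} $\Gamma_D=(E,\gamma)$, the players are the arcs, and $\gamma(S)$ is the largest value of a flow that vanishes outside $S$.

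All paths and cycles are directed and simple.
We treat a path or cycle $R$ as a set of arcs, with incidence vector $\boldsymbol{\chi}_R$.
We write $\mathcal{P}$ for the set of $s$-$t$ paths, $\mathcal{P}_S$ for those contained in a coalition $S$, and $\mathcal{P}_e$ for those through an arc $e$.
The \emph{capacity} of $P\in\mathcal{P}$ is $c(P)=\min_{e\in P}c(e)>0$, and an arc of $P$ attaining this minimum is a \emph{bottleneck} of $P$.

The flow decomposition theorem~\cite{Schr03} states that a flow of non-negative value is a non-negative linear combination of incidence vectors of $s$-$t$ paths and cycles.
The path coefficients sum to the value of the flow, so
\begin{equation}\label{eq:lp}
\gamma(S)=\max\Bigl\{\sum_{P\in\mathcal{P}_S}z_P:\
\boldsymbol{z}\in\mathbb{R}_{\ge0}^{\mathcal{P}_S},\
\sum_{P\in\mathcal{P}_S\cap\mathcal{P}_e}z_P\le c(e)\ \text{ for all }e\in S\Bigr\}.
\end{equation}
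We compare $\gamma$ with the game $\sigma=\sum_{P\in\mathcal{P}}c(P)\zeta_P$, that is,
\[
\sigma(S)=\sum_{P\in\mathcal{P}_S}c(P).
\]
The constraints in~\eqref{eq:lp} force $z_P\le c(P)$ for each $P\in\mathcal{P}_S$.
Therefore
\begin{equation}\label{eq:bound}
\gamma(S)\le\sigma(S),\quad\text{with equality if and only if $(c(P))_{P\in\mathcal{P}_S}$ is feasible in~\eqref{eq:lp}.}
\end{equation}

The theorem of~\cite{XZF26} is stated under the following assumption, which we need only to describe the topology.

\begin{assumption}\label{ass:paths}
The set $\mathcal{P}_e$ is nonempty for each $e\in E$.
\end{assumption}

\section{Characterizing Convex Flow Games}
\label{sec:characterization}

We begin with the one consequence of convexity that the proof requires.
The characterization then follows from~\eqref{eq:bound}.

\subsection{A Necessary Property}

\begin{proposition}[Path dividends]\label{prop:dividends}
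Let $D$ be any network.
If $\Gamma_D$ is convex, then $\gamma(S)=\sigma(S)$ for every $S\subseteq E$.
\end{proposition}

\begin{proof}
We use induction on $|S|$.
If $S$ contains at most one $s$-$t$ path, then $(c(P))_{P\in\mathcal{P}_S}$ is feasible in~\eqref{eq:lp}, so $\gamma(S)=\sigma(S)$ by~\eqref{eq:bound}.

Otherwise, follow two distinct paths of $\mathcal{P}_S$ from $s$.
Neither is a prefix of the other, since each visits $t$ only at its end.
They therefore leave some vertex along distinct arcs $a,b\in S$.
No path contains both $a$ and $b$, because a path leaves each vertex at most once.
Thus
\[
\mathcal{P}_{S-a}\cup\mathcal{P}_{S-b}=\mathcal{P}_S
\qquad\text{and}\qquad
\mathcal{P}_{S-a}\cap\mathcal{P}_{S-b}=\mathcal{P}_{S-a-b}.
\]
Applying~\eqref{eq:convex}, the induction hypothesis, and inclusion--exclusion, in this order, we get
\begin{align*}
\gamma(S)&\ge\gamma(S-a)+\gamma(S-b)-\gamma(S-a-b)\\
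&=\sigma(S-a)+\sigma(S-b)-\sigma(S-a-b)\\
&=\sigma(S).
\end{align*}
The reverse inequality is~\eqref{eq:bound}.
\end{proof}

\subsection{Structural Characterizations}

\begin{definition}[Funnel~\cite{MMNS20,XZF26}]
Arcs on exactly one $s$-$t$ path are \emph{private}, and arcs on two or more are \emph{shared}.
The topology $(V,E;s,t)$ of a network satisfying Assumption~\ref{ass:paths} is a \emph{funnel} if it has no cycle and each $s$-$t$ path has a private arc.
\end{definition}

\begin{theorem}[Xiao, Zhang, and Fang~\cite{XZF26}]\label{thm:main}
For a network $D$ satisfying Assumption~\ref{ass:paths}, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Convexity}: $\Gamma_D$ is convex.
\item[\textup{(ii)}] \textbf{Network Structure}: The topology of $D$ is a funnel, and $c(e)\ge\sum_{P\in\mathcal{P}_e}c(P)$ for each shared arc $e$.
\item[\textup{(iii)}] \textbf{Capacity Sufficiency}: $c(e)\ge\sum_{P\in\mathcal{P}_e}c(P)$ for each arc $e$.
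\item[\textup{(iv)}] \textbf{Pathwise Additivity}: $\gamma(E)=\sum_{P\in\mathcal{P}}c(P)$.
\item[\textup{(v)}] \textbf{Harsanyi Dividends}: $\gamma=\sum_{P\in\mathcal{P}}c(P)\zeta_P$.
\end{enumerate}
Statements \textup{(i)}, \textup{(iii)}, \textup{(iv)}, and \textup{(v)} remain equivalent without Assumption~\ref{ass:paths}.
\end{theorem}

\begin{proof}
Statement (v) says that $\gamma=\sigma$, and (iv) says that $\gamma(E)=\sigma(E)$.
Statement (iii) says that $(c(P))_{P\in\mathcal{P}}$ is feasible in~\eqref{eq:lp} for $S=E$.
The first two steps below do not use Assumption~\ref{ass:paths}.

\medskip
(i) $\iff$ (v):
Proposition~\ref{prop:dividends} gives the forward implication.
Conversely, $\sigma$ is convex because it is a non-negative combination of unanimity games.

\medskip
(v) $\implies$ (iv) $\implies$ (iii) $\implies$ (v):
The first implication is evaluation at $E$, and the second is~\eqref{eq:bound} with $S=E$.
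If (iii) holds, then $(c(P))_{P\in\mathcal{P}_S}$ is feasible for every coalition $S$, since dropping paths can only reduce the load on an arc.
Hence~\eqref{eq:bound} gives $\gamma=\sigma$.

\medskip
(ii) $\implies$ (iii):
Only private arcs remain to be checked.
If $\mathcal{P}_e=\{P\}$, the required inequality is $c(e)\ge c(P)$, which holds by the definition of $c(P)$.

\medskip
(iii) $\implies$ (ii):
We must show that the topology is a funnel.
If $e$ is a bottleneck of $P\in\mathcal{P}$, then
\[
c(P)=c(e)\ge\sum_{Q\in\mathcal{P}_e}c(Q).
\]
The terms of this sum are positive and include $c(P)$, so $\mathcal{P}_e=\{P\}$.
Thus each $s$-$t$ path has a private arc.

By (iii), the vector $f=\sum_{P\in\mathcal{P}}c(P)\boldsymbol{\chi}_P$ is a flow of value $\sigma(E)$.
Suppose that $D$ has a cycle $C$, and let $e$ minimize $f$ on $C$.
Then $f-f(e)\boldsymbol{\chi}_C$ is a flow of the same value that vanishes on $e$.
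Hence
\[
\sigma(E)\le\gamma(E-e)\le\sigma(E-e)<\sigma(E),
\]
where the last inequality holds because $e$ lies on an $s$-$t$ path by Assumption~\ref{ass:paths}.
This contradiction shows that $D$ is acyclic.
\end{proof}

Along the way we have shown that, under Assumption~\ref{ass:paths}, convexity implies acyclicity, the privacy of all bottlenecks, and capacity sufficiency.
These are Propositions~2, 4, and~5 of~\cite{XZF26}.
Propositions~1 and~3 of that paper serve only to establish them.
Its polyhedral characterizations, recognition algorithm, and allocation formulas, which we do not reprove, can therefore be based on the present argument without change.

\section{Conclusion}
\label{sec:conclusion}

The characterization of convex flow games comes down to one inequality, applied where two paths separate.
The proof has two by-products.

First, Proposition~\ref{prop:dividends} uses~\eqref{eq:convex} only when $a$ and $b$ have the same tail.
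So $\Gamma_D$ is convex as soon as~\eqref{eq:convex} holds for all such pairs of arcs and all coalitions containing them.

Second, the equivalence of (i), (iii), (iv), and (v) is derived from~\eqref{eq:lp} without ever forming a new path from old ones.
It therefore holds, with the same proof, when $\mathcal{P}$ is any prescribed family of simple $s$-$t$ paths and $\gamma$ is defined by~\eqref{eq:lp}.
One example is the family of $s$-$t$ paths with at most a given number of arcs.
We make no claim about (ii) in this setting, since cancelling a cycle may reroute flow along paths outside the family.

\end{document}
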